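# HOW MANY RETURNS ARE NEEDED TO TELL GARCH FROM TIME-INHOMOGENEOUS VOLATILITY?

Claude

*Autonomous unpublished manuscript*

This paper determines how long a series of returns must be before persistent volatility feedback can be told apart from independent returns with a slowly changing scale. Both the path of the scale and the law of the innovations are left unspecified. Let $\alpha$ be the ARCH coefficient. The required sample size is of order $\alpha^{-1}$ if the news impact is not the score of the innovation law, and $\alpha^{-2}$ if it is. There is one exceptional family, containing Gaussian GARCH(1,1), for which it is $\alpha^{-3}$. For nearly integrated Gaussian GARCH we find the exact power envelope: if the sample size $T$ satisfies $T\alpha^3\to\lambda$, the best test of level $p$ has limiting power $\Phi(\sqrt{6\lambda}-z_p)$. The lower bounds use an explicit exogenous volatility process that imitates the feedback model. The upper bounds are attained by distribution-free tests. The lower bound $\alpha^{-2}$ is also proved for score-driven models with long memory.

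*Key words and phrases.* GARCH, local homogeneity, minimax testing, score-driven model, ancillary statistic.

**1. Introduction.** The purpose of this paper is to find out when the data can decide between two rival accounts of volatility clustering.

In the first account, large returns cause the volatility to rise [Bollerslev (1986)]. In the second, the returns are independent and only their scale changes over time. Mercurio and Spokoiny (2004) built a forecasting method on local time homogeneity and compared it with GARCH(1,1) on nine exchange rates. They found that both describe the data well, and suggested that integrated and long memory behavior may reflect parameters that move over time. Related arguments are given by Lamoureux and Lastrapes (1990), Mikosch and Stărică (2004) and Stărică and Granger (2005). These works show that particular statistics confuse the two accounts. They leave open whether every statistic does.

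Tests for conditional heteroscedasticity in the presence of a changing variance were developed by Patilea and Raïssi (2014) and Chronopoulos, Giraitis and Kapetanios (2022). There the two effects act on different time scales. The difficult case is the one met in daily data, where $\alpha$ is small, $\alpha+\beta$ is close to one, and the GARCH volatility itself moves slowly. In this regime Wang (2002) proved that GARCH is not asymptotically equivalent to the diffusion limit of Nelson (1990), and Brown, Wang and Zhao (2003) recovered equivalence at lower sampling frequencies. These results compare GARCH with specific models whose innovations are exactly Gaussian. For point processes, the question of exact coincidence of the two accounts is treated in arXiv:2612.26908.

We compare a feedback model with *all* slowly varying volatility paths and *all* innovation laws. As $\alpha\to0$, the answer takes three forms.

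| News impact | Example | Order of the sample size needed |
|---|---|---|
| not the score | GARCH with Student innovations | $\alpha^{-1}$ |
| the score, in general | Beta-$t$-GARCH | $\alpha^{-2}$ |
| the score, squared innovations gamma | Gaussian GARCH | $\alpha^{-3}$ |

Thus the benchmark model of the field is the hardest to detect. For it we also obtain the exact constant.

Several ingredients are classical. The role of the score in volatility filtering goes back to Nelson and Foster (1994); for score-driven models see Creal, Koopman and Lucas (2013) and Harvey (2013). Our imitating process extends the beta–gamma models of Smith and Miller (1986) and Shephard (1994). Its linear Gaussian prototype is due to Muth (1960). The classification uses the argument of Kagan, Linnik and Rao (1965) and the independence property of the gamma law studied by Lukacs (1955).

Section 2 defines the models, and Section 3 describes the test. The three rates are stated in Section 4, the power envelope in Section 5 and the result on long memory in Section 6. Section 7 concludes, and Section 8 contains the proofs.

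**2. Two models for volatility clustering.** Let $R_t=\sigma_t\xi_t$, $t=1,\dots,T$, where the $\xi_t$ are i.i.d., symmetric and nonzero. In both models the signs of the returns carry no information, so we work with $Y_t=\log R_t^2$.

2.1. *The time-inhomogeneous model.* Let $\mathcal H(\rho)$ be the set of all laws of

$$Y_t=\theta_t+\eta_t,\qquad \sum_{t<T}(\theta_{t+1}-\theta_t)^2\le T\rho^2. \tag{2.1}$$

Here $\theta$ is deterministic and the $\eta_t$ are i.i.d. with an arbitrary law. Smooth trends, rough paths and change points are all allowed. A test that is valid on $\mathcal H(\rho)$ remains valid if $\theta$ is random and independent of $\eta$.

2.2. *The feedback model.* Put $h_t=\log\sigma_t^2$ and $\varepsilon_t=\log\xi_t^2$. Let $P$ be the law of

$$Y_t=h_t+\varepsilon_t,\qquad \sigma_{t+1}^2=\omega+\sigma_t^2\Lambda(\varepsilon_t),\qquad \Lambda=\beta+\alpha G. \tag{2.2}$$

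The choice $G(\varepsilon)=\xi^2$ gives GARCH(1,1). Write $g=G-1$ and $\kappa=1-\alpha-\beta$. We assume the following.

**(F)** The variable $\varepsilon$ has a density $f=e^{-\varphi}$ with $\varphi\in C^4(\mathbb R)$. With the *score* $\psi=\varphi'$, the variable $|\varepsilon|+|\psi(\varepsilon)|$ has a finite exponential moment. Moreover, $|\varphi^{(j)}(y+u)|\le\Xi(y)e^{C_0|u|}$ for $1\le j\le4$ and all $y,u$, where $\Xi(\varepsilon)$ has moments of every order.

**(G)** $G\ge0$, $\mathbf EG(\varepsilon)=1$, $\mathbf EG(\varepsilon)^2<\infty$ and $\operatorname{Cov}(G(\varepsilon),\varepsilon)>0$.

**(P)** $0\le\kappa\le K\alpha$ and $\kappa\le\omega/\sigma_1^2\le\kappa+K\alpha^2$.

Condition (F) holds for Gaussian, Student and generalized error innovations. Condition (P) says that the model is persistent and starts near its long-run level. It includes integrated GARCH. We write $I=\mathbf E\psi^2=\mathbf E\psi'$.

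Throughout, $f$, $G$ and $K$ are fixed and $\alpha$ is small. Constants $c,C$ and those in $O(\cdot)$ do not depend on $\alpha,\beta,\omega,T$.

2.3. *Three classes.* We say that the model is of

- *class 1* if $g$ is not almost everywhere a multiple of $\psi$;
- *class 2* if $g=c\psi$ and $\psi'$ is not an affine function of $\psi$;
- *class 3* if $g=c\psi$ and $\psi'=I+b\psi$ for some $b$.

In the last two cases $c=\operatorname{Cov}(G,\varepsilon)>0$, so $\psi$ is bounded below. Solving the equation in class 3 then shows that $b>0$, that $|\xi|^{2b}$ has a gamma law, and that $G$ is affine in $|\xi|^{2b}$.

*In class 3 we assume $b=1$*, so that the news term has the same power as the recursion. Another power is covered by passing to $|R_t|^b$, provided that the recursion is written for $\sigma_t^{2b}$. After rescaling $\xi$ and $\alpha$, class 3 then consists of the GARCH(1,1) models in which $G=X:=\xi^2$ is gamma distributed with mean one and some shape $s$. Gaussian innovations correspond to $s=1/2$. Every other standard GARCH(1,1) model satisfying our conditions is of class 1.

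**3. Testing for feedback under local time homogeneity.** If the volatility is exogenous and locally constant, the ratios of neighboring returns have a fixed law and are independent of the returns at all other dates. Under feedback these ratios affect the later volatility. We therefore test whether the local *shape* of the returns is related to the change in their *level* from the past to the future.

Split the sample into *cells* of $n$ consecutive dates. Let $\mathcal A_n$ be the set of symmetric functions $A:\mathbb R^n\to[-1,1]$ that have bounded first and second derivatives and do not change when a constant is added to all arguments. For cell $i$ define

$$A_i=A(Y_t,\ t\in\text{cell }i),\qquad Z_i=\log\Big(\frac1n\sum_{t\in\text{cell }i}R_t^2\Big).$$

For i.i.d. arguments the means $\mathbf E\partial_lA$ are equal and sum to zero, so they vanish. Hence under (2.1), with $a=\mathbf EA(\eta_1,\dots,\eta_n)$, Taylor's formula gives

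$$|\mathbf EA_i-a|\le C_A\sum_{t,t+1\in\text{cell }i}(\theta_{t+1}-\theta_t)^2, \tag{3.1}$$

where $C_A$ depends only on $A$. The procedure uses $n=3$, $m=\lceil1/\alpha\rceil$, a function $A\in\mathcal A_3$ and a function $v$ with $|v|\le1$.

*Blocks.* Form $B=\lfloor T/(9m)\rfloor$ consecutive blocks of $3m$ cells, and divide each into thirds.

*Level and shape.* For block $b$ compute

$$D_b=m^{-1/2}\Big(\sum_{\text{last third}}Z_i-\sum_{\text{first third}}Z_i\Big),\qquad V_b=v(D_b),\qquad N_b=m^{-1/2}\sum_{\text{middle third}}A_i.$$

*Decision.* With $\bar V$ the average of the $V_b$, reject $\mathcal H(\rho)$ if

$$S:=\sum_bN_b(V_b-\bar V)>\sqrt{2B\log(1/p)}+2C_Am^{-1/2}T\rho^2. \tag{3.2}$$

THEOREM 3.1. *Under every law in $\mathcal H(\rho)$, the test (3.2) rejects with probability at most $p$.*

**4. Theoretical properties.**

4.1. *The required sample size.* Define the minimax sum of error probabilities

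$$\mathcal R=\inf_\chi\Big\{\sup_{Q\in\mathcal H(\rho)}\mathbf E_Q\chi+\mathbf E_P(1-\chi)\Big\},$$

where $\chi$ ranges over all tests. The tests may use complete knowledge of $P$.

THEOREM 4.1. *Let (F), (G) and (P) hold, and let the model be of class $k\in\{1,2,3\}$. For every $p\in(0,1)$ there are positive constants $c_1,C_1,\alpha_0$ such that, for $\alpha\le\alpha_0$:*

(i) *if $T\le c_1\alpha^{-k}$ and $\rho\ge C_1\alpha$, then $\mathcal R\ge1-p$;*

(ii) *if $T\ge C_1\alpha^{-k}$ and $\rho\le c_1\alpha^{k/4}$, then $\mathcal R\le p$, and this is achieved by a test of the form (3.2).*

REMARK 4.1. The increments of $h_t$ are of order $\alpha$. So (i) needs only exogenous paths about as regular as the GARCH volatility, while (ii) tolerates much rougher ones.

4.2. *An exogenous twin.* The lower bounds rest on the next result, which reduces the comparison of two processes to a calculation with two random variables. Let $W$ be independent of $\varepsilon$ and gamma distributed with mean one and shape $\nu>2$. Put

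$$U=-\log W,\qquad \vartheta=\log\Lambda(\varepsilon)+U.$$

We write $\mathcal K$ for the Kullback–Leibler divergence and $\|\cdot\|$ for the total variation distance.

THEOREM 4.2. *For the model (2.2) there is a Markov chain $\theta_t$ with the following property. Let $f_0,q_0$ be any densities. Let $Q$ be the law of $(\theta_t+\eta_t)_{t\le T}$, where the $\eta_t$ are i.i.d. with density $f_0$ and independent of the chain. Then*

$$\mathcal K(P,Q)\le T\,\mathcal K\big(\operatorname{Law}(\varepsilon-\vartheta,\vartheta),\ f_0\otimes q_0\big). \tag{4.1}$$

*If (P) holds, $G\ge0$, $\mathbf EG^2\le C$ and $\nu\asymp1/\alpha$, then $\mathbf E(\theta_{t+1}-\theta_t)^2=O(\alpha^2)$.*

For the best $f_0$ and $q_0$, the right side of (4.1) is $T$ times the mutual information between $\varepsilon-\vartheta$ and $\vartheta$.

**5. Gaussian GARCH model.** Let $\Phi$ be the standard normal distribution function and $z_p=\Phi^{-1}(1-p)$.

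THEOREM 5.1. *Let $P$ be Gaussian GARCH(1,1) satisfying (P). Suppose that $\alpha\to0$ and*

$$\kappa=o(\alpha),\qquad T\alpha^3\to\lambda\in(0,\infty),\qquad \rho/\alpha\to\infty,\qquad\rho=o(\alpha^{3/4}).$$

*Then, for $p\in(0,1/2)$,*

$$\sup\Big\{\mathbf E_P\chi:\ \sup_{Q\in\mathcal H(\rho)}\mathbf E_Q\chi\le p\Big\}\ \longrightarrow\ \Phi\big(\sqrt{6\lambda}-z_p\big).$$

The envelope is approached by a refinement of (3.2). Fix $n\ge2$, $M>2$ and $L\ge1$. Let $A=-\sum_lx_l^2$, where $x_l$ is the share of the $l$th squared return in the total of its cell. Form $B$ blocks of $\lceil M^2/(n\alpha)\rceil$ cells. Call a cell *interior* if it has at least $j_0=\lfloor M/(n\alpha)\rfloor$ cells of its own block on either side. For interior cells put

$$D_i=n\sqrt\alpha\sum_{j=1}^{j_0}e^{-jn\alpha}(Z_{i+j}-Z_{i-j}),\qquad V_i=L\sin(D_i/L).$$

Let $S_b=\sqrt\alpha\sum_i(A_i-\bar A)V_i$, summed over the interior cells of block $b$. Here $\bar A$ and $\bar V$ denote averages over all interior cells. Reject if

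$$\sum_bS_b>z_p\varsigma\sqrt B,\qquad \frac1B\sum_bS_b^2\le\varsigma^2+\epsilon_\alpha\qquad\text{and}\qquad|\bar V|\le\epsilon_\alpha. \tag{5.1}$$

The constant $\varsigma$ is given in (8.10), and $\epsilon_\alpha\to0$ sufficiently slowly.

REMARK 5.1. The series of Mercurio and Spokoiny (2004) have length 2583. For this length and the illustrative value $\alpha=0.05$, the limit formula gives power 0.40 at level 0.05. Power 0.80 requires about 8200 daily returns. These figures are asymptotic approximations.

REMARK 5.2. The least favorable innovations have density proportional to $\exp(-x^2/2-ax^4/4)$ up to scale, with $a\sim\alpha$. In Nelson's scaling $\alpha\asymp T^{-1/2}$, the proof gives $\|P-Q\|\to0$ for an exogenous volatility model $Q$ with these innovations. So the distinction between feedback and exogenous volatility behind Wang (2002) does not survive a perturbation of the innovation law of order $T^{-1/2}$.

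**6. Long memory.** Consider the log-linear score-driven model

$$Y_t=h_t+\varepsilon_t,\qquad h_t=\sum_{j=1}^{t-1}a_j\psi(\varepsilon_{t-j}). \tag{6.1}$$

Suppose that $(a_j)$ is positive, nonincreasing and log-convex, with $a_1=\alpha$ and $a_1-a_2\le K\alpha^2$. An example with hyperbolic decay is $a_j=\alpha\{1+\alpha(j-1)\}^{d-1}$, $0<d\le1$.

THEOREM 6.1. *Let (F) hold and let $P$ be the law of (6.1). For small $\alpha$ there is a random path $\theta$ with $\mathbf E(\theta_{t+1}-\theta_t)^2\le C\alpha^2$ such that $\mathcal K(P,Q)\le CT\alpha^2$. Here $Q$ is the law of $(\theta_t+\eta_t)$, with $\eta_t$ i.i.d., independent of $\theta$ and with the same density $f$. In particular, Theorem 4.1(i) holds with $k=2$, however slowly the $a_j$ decay.*

**7. Conclusions and outlook.** Under our assumptions, persistent feedback can be separated from time inhomogeneity without any knowledge of the innovation law under the null hypothesis. The cost depends on how closely the feedback rule resembles an optimal filter. For Gaussian GARCH and $T\alpha^3$ small, no diagnostic can favor either account. This applies in particular to residual autocorrelations and to comparisons of forecasts.

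Several questions remain. We have not found the exact envelope in classes 1 and 2, or a test matching Theorem 6.1. Innovation laws that vary with $\alpha$ are not covered, nor is class 3 with $b\neq1$ in the recursion (2.2).

**8. Proofs.** We write $\mathbf E_t$ for expectation given the innovations before time $t$. We begin with four lemmas. Put

$$r_t=\omega/\sigma_t^2,\qquad\mu_t=r_t-\kappa,\qquad d_t=h_{t+1}-h_t=\log\{1+\mu_t+\alpha g(\varepsilon_t)\}.$$

LEMMA 8.1. *Let (P) hold, with $G\ge0$, $\mathbf EG=1$ and $\mathbf EG^2\le C$. Then $r_t\le1-\beta=O(\alpha)$ and*

$$\sum_{t\le T}\mathbf E\mu_t^2\le C\{\alpha^2+T\alpha^2(\kappa+\alpha^2)\}. \tag{8.1}$$

*For $0<t'-t=O(1/\alpha)$,*

$$\mathbf E(h_{t'}-h_t)^2\le C(t'-t)\Big(\alpha^2+\sum_{t\le u<t'}\mathbf E\mu_u^2\Big). \tag{8.2}$$

PROOF. The first claim follows by induction from $r_{t+1}\le r_t/(r_t+\beta)$. Hence $d_t\ge-\log2$, $\mathbf E_td_t=\mu_t+O(\alpha^2)$ and $\mathbf E_td_t^2=O(\alpha^2)$. Splitting $d_t$ into its conditional mean and a martingale difference gives (8.2).

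Let $\mathcal L(r)=r-\kappa-\kappa\log(r/\kappa)\ge0$, with $\mathcal L(r)=r$ if $\kappa=0$. Then $\mathcal L(r_1)\le K\alpha^2$. Since $r_{t+1}=r_te^{-d_t}$,

$$\mathcal L(r_{t+1})-\mathcal L(r_t)=-\mu_td_t+r_t(e^{-d_t}-1+d_t)\le-\mu_td_t+r_td_t^2.$$

The conditional mean of the right side is at most

$$-\mu_t^2+C\alpha^2(|\mu_t|+\kappa)\le-\mu_t^2/2+C\alpha^2(\kappa+\alpha^2).$$

Summing over $t$ proves (8.1). □

LEMMA 8.2. *Let $u(\varepsilon)$ have mean zero and finite variance. If $\mathbf E\{A(\varepsilon_1,\varepsilon_2,\varepsilon_3)\sum_lu(\varepsilon_l)\}=0$ for all $A\in\mathcal A_3$, then $u$ is a multiple of $\psi$.*

PROOF. Put $\hat f(x)=\mathbf Ee^{ix\varepsilon}$ and $\hat u(x)=\mathbf Eu(\varepsilon)e^{ix\varepsilon}$. Apply the hypothesis to the symmetrized real and imaginary parts of $\exp(i\sum x_ly_l)$, where $\sum x_l=0$. This gives $\sum_l(\hat u/\hat f)(x_l)=0$ near the origin. Thus the continuous function $\hat u/\hat f$ is additive, hence linear, near zero. Both transforms are analytic in a strip, so $\hat u(x)$ is a constant multiple of $ix\hat f(x)=\mathbf E\psi(\varepsilon)e^{ix\varepsilon}$ on the whole line. □

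For the next lemma, fix a cell $i$ and let $\mathcal G$ be generated by the innovations outside it. Let $z$ be the sum of the $d_t$ over the cell. Consider $D=\sum_{j\ne i}c_jZ_j$ with $\sum|c_j|=O(\alpha^{-1/2})$.

Earlier cells are $\mathcal G$-measurable. For a later cell, (2.2) gives $Z_j=\log(C_je^z+C_j')$ with $\mathcal G$-measurable $C_j>0$ and $C_j'\ge0$. So $Z_j$ has bounded derivatives in $z$. Since $\partial h_{t+1}/\partial h_t=1-r_{t+1}$,

$$J:=\frac{\partial D}{\partial z}=\sum_{j>i}c_j\pi_j,\qquad\prod_t(1-r_t)\le\pi_j\le1, \tag{8.3}$$

where the product runs over the dates after cell $i$ up to the end of cell $j$.

LEMMA 8.3. *Let $A\in\mathcal A_n$, and let $v$ be bounded with three bounded derivatives. There are constants $a_\alpha$ and $\gamma_k$, the latter not depending on $\alpha$, such that $\mathbf E(A_i\mid\mathcal G)=a_\alpha+O(\alpha^2)$ and*

$$\mathbf E\{(A_i-a_\alpha)v(D)\mid\mathcal G\}=\begin{cases}\alpha\gamma_1\mathbf E\{v'(D)J\mid\mathcal G\}+O(\alpha)&\text{in class 1},\\ \alpha^2\gamma_2\mathbf E\{v''(D)J^2\mid\mathcal G\}+O(\alpha^{3/2})&\text{in class 2},\\ \alpha^2\gamma_3\mathbf E\{v'(D)J\mid\mathcal G\}+O(\alpha^2)&\text{in class 3}.\end{cases}$$

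*In class $k$ there is $A\in\mathcal A_3$ with $\gamma_k>0$. In class 3, for every $n\ge2$, the choice $A=-\sum x_l^2$ gives $\gamma_3=\mathbf E(\sum_{l\le n}X_l)^2\operatorname{Var}A(\varepsilon_1,\dots,\varepsilon_n)$.*

PROOF. All expectations are conditional on $\mathcal G$. Number the dates of the cell $1,\dots,n$, and write $\mu=\mu_1$, $r=r_1$, $g_l=g(\varepsilon_l)$ and $\Gamma=\sum g_l$. The symbols $A$ and $\partial_lA$ denote values at $(\varepsilon_1,\dots,\varepsilon_n)$, and $\tilde A=A-\mathbf EA$. Random remainders are measured in $L^1$ in class 1, and in every $L^q$ in classes 2 and 3, where $g$ has all moments.

From $\mu_l=re^{-(d_1+\dots+d_{l-1})}-\kappa$ we get $d_l=\mu+\alpha g_l+O(\alpha^2)$. Therefore

$$z=n\mu+\alpha\Gamma+O(\alpha^2),\qquad A_i=A+A'+O(\alpha^2),\qquad A'=\sum_{l<j}\partial_jA\,(\mu+\alpha g_l). \tag{8.4}$$

Since $\mathbf E\partial_jA=0$, the first claim holds with $a_\alpha=\mathbf EA+\alpha\sum_{l<j}\mathbf E(g_l\partial_jA)$.

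It remains to compute $\operatorname{Cov}(A_i,F(z))$, where $F(z)=v(D)$. The function $F$ is $\mathcal G$-measurable, and $|F^{(j)}|\le C\alpha^{-j/2}$ for $j\le3$. Also $F'=v'(D)J$ and $F''=v''(D)J^2+O(\alpha^{-1/2})$. For any $\mathcal G$-measurable $z_0=O(\alpha)$ we have $F'(z_0)=\mathbf EF'(z)+O(1)$ and $F''(z_0)=\mathbf EF''(z)+O(\alpha^{-1/2})$. So we may evaluate derivatives at any such point.

*Class 1.* By (8.4), $\operatorname{Cov}(A_i,z)=\alpha\gamma_1+O(\alpha^2)$ with $\gamma_1=\mathbf E\tilde A\Gamma$. The first order expansion of $F$ at $n\mu$ has remainder $O(\alpha)$, which gives the formula. By Lemma 8.2, some $A\in\mathcal A_3$ has $\gamma_1\neq0$, and we may change its sign.

*Class 2.* Let $\partial=\sum_l\partial_l$. Integration by parts gives $\mathbf E(u\Gamma)=c\,\mathbf E\partial u$, and $\partial A=0$. Hence $\gamma_1=0$ and

$$\gamma_2:=\tfrac12\mathbf E\tilde A\Gamma^2=\tfrac12c^2\,\mathbf E\Big[\tilde A\sum_l\{\psi'(\varepsilon_l)-I\}\Big].$$

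Expand $F$ to second order at $n\mu$. The linear term and the remainder each contribute $O(\alpha^{3/2})$. The quadratic term contributes $\alpha^2\gamma_2F''(n\mu)+O(\alpha^2)$. Lemma 8.2, applied to $\psi'-I$, supplies $A$ with $\gamma_2>0$.

*Class 3.* Here $g_l=X_l-1$ and $\psi=s(X-1)$. The total $\Sigma=\sum X_l=\Gamma+n$ is independent of the shares $x_l=X_l/\Sigma$, and hence of $A$ and the $\partial_jA$. One more term in the expansion of $d_l$ gives

$$z=z_0+\alpha\Gamma+\alpha^2\Big(\sum b_lg_l-\tfrac12\sum g_l^2\Big)+O(\alpha^3),$$

with $\mathcal G$-measurable $z_0=O(\alpha)$ and $b_l=O(1)$. Therefore

$$F(z)=F(z_0+\alpha\Gamma)+\alpha^2F'(z_0)\Big(\sum b_lg_l-\tfrac12\sum g_l^2\Big)+O(\alpha^2).$$

The first term is independent of $A$, and its covariance with $A'$ is $\alpha F'(z_0)\mathbf EA'\Gamma+O(\alpha^2)$. Moreover $\mathbf E\Gamma\partial_jA=0$, and $\mathbf E\tilde Ag_l=0$ by symmetry. This proves the formula with

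$$\gamma_3=\sum_{l<j}\mathbf E(g_l\Gamma\,\partial_jA)-\tfrac12\mathbf E\Big(\tilde A\sum X_l^2\Big).$$

Independence, $\mathbf E\Sigma\Gamma=n/s$ and integration by parts in $\varepsilon_j$ give, for $l\neq j$,

$$\mathbf E(g_l\Gamma\partial_jA)=\frac ns\mathbf E(x_l\partial_jA)=\frac1s\mathbf E(X_l\partial_jA)=\mathbf E(\tilde AX_jX_l).$$

Since $2\sum_{l<j}X_lX_j=\Sigma^2-\sum X_l^2$, we obtain $\gamma_3=-\mathbf E(\tilde A\sum X_l^2)=-\mathbf E\Sigma^2\,\mathbf E(\tilde A\sum x_l^2)$. This yields the last assertion. □

LEMMA 8.4. *Let $x\to0$. Let $\Delta$ be a function of $\varepsilon$ with $\Delta=x\psi(\varepsilon)+O(x^2)$ in every $L^q$. Let $U_0$ be centered and independent of $\varepsilon$, with $\mathbf EU_0^2=x+O(x^2)$, $\mathbf EU_0^3=O(x^2)$ and $\mathbf EU_0^8=O(x^4)$. If $\mathbf Ee^{4C_0(|\Delta|+|U_0|)}=O(1)$, then*

$$\mathbf E\varphi(\varepsilon-\Delta-U_0)-\mathbf E\varphi(\varepsilon)=-Ix/2+O(x^2).$$

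PROOF. In Taylor's formula the first three terms have means $-Ix+O(x^2)$, $Ix/2+O(x^2)$ and $O(x^2)$. The fourth order remainder has mean $O(x^2)$ by (F) and Hölder's inequality. □

PROOF OF THEOREM 3.1. Condition on the outer thirds of all blocks. This fixes the $V_b$, while the middle $A_i$ remain independent. Since $\sum(V_b-\bar V)=0$, we may replace $A_i$ by $A_i-a$ in $S$. By (3.1), the conditional mean of $S$ is at most $2C_Am^{-1/2}T\rho^2$. Hoeffding's inequality and $\sum(V_b-\bar V)^2\le B$ complete the proof. □

PROOF OF THEOREM 4.2. *A kernel that adds $\omega$.* Put $w=\nu\omega$. Since

$$\nu\log(1+w/b)=\nu\int_0^\infty e^{-bx}(1-e^{-wx})\frac{dx}x,$$

the function $b\mapsto(1+w/b)^\nu$ is the Laplace transform of a measure $\mathfrak m$ on $[0,\infty)$. For $b>0$, let $\tau'$ be gamma with shape $\nu$ and rate $b+w$. Let $\zeta$ be independent of $\tau'$, with law proportional to $e^{-bx}\mathfrak m(dx)$. Multiplying Laplace transforms shows that $\tau=\tau'+\zeta$ is gamma with shape $\nu$ and rate $b$.

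Apart from normalization, the law of $(\tau',\zeta)$ depends on $b$ only through the factor $e^{-b\tau}$. So the conditional law $\mathsf K$ of $\tau'$ given $\tau$ does not depend on $b$. Thus the single kernel $\mathsf K$ turns the law of $W/x$ into that of $W/(x+\omega)$, for every $x>0$.

*The chain.* Let $\theta_1-h_1$ have the law of $\vartheta$. To obtain $e^{-\theta_{t+1}}$, apply $\mathsf K$ to $e^{-\theta_t}$ and divide the result by an independent copy of $\Lambda(\varepsilon)$.

*A coupling.* Generate observations along this chain as follows. At time $t$, compute $h_t$ from the past observations by (2.2). Draw $\varepsilon_t$ from the conditional law of $\varepsilon$ given $\vartheta=\theta_t-h_t$, and set $Y_t=h_t+\varepsilon_t$.

We claim that, given $Y_1,\dots,Y_{t-1}$, the difference $\theta_t-h_t$ has the law of $\vartheta$. This holds for $t=1$. If it holds at $t$, then $(\varepsilon_t,\theta_t-h_t)$ has the conditional law of $(\varepsilon,\vartheta)$. Hence, given $Y_1,\dots,Y_t$, the variable $e^{-\theta_t}$ has the law of $W/\{\sigma_t^2\Lambda(\varepsilon_t)\}$. The kernel $\mathsf K$ turns this into $W/\sigma_{t+1}^2$, and the division proves the claim at $t+1$.

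In particular, the $\varepsilon_t$ are i.i.d. with density $f$, so $Y$ has law $P$. The chain has the same law in this coupling as under $Q$. Since $Y_t-\theta_t=\varepsilon_t-(\theta_t-h_t)$, the chain rule shows that the divergence between the two joint laws of $(\theta,Y)$ equals

$$T\,\mathcal K\big(\operatorname{Law}(\varepsilon-\vartheta,\vartheta),\ f_0\otimes\operatorname{Law}(\vartheta)\big).$$

Replacing $\operatorname{Law}(\vartheta)$ by $q_0$ cannot decrease this quantity, and discarding $\theta$ cannot increase the divergence. This proves (4.1).

*The increments.* In the coupling, given $Y_1,\dots,Y_t$, the kernel acts with $x:=w/b=r_t/\Lambda(\varepsilon_t)=O(\alpha)$. The first two moments of $\zeta$ and $1/\tau'$ give

$$\mathbf E(\zeta/\tau')^2=\frac{\nu^2x^2+\nu(2x+x^2)}{(\nu-1)(\nu-2)}=O(\alpha^2).$$

The increment $\theta_{t+1}-\theta_t$ is $\log(1+\zeta/\tau')$ plus a copy of $\log\Lambda(\varepsilon)$. Both have second moment $O(\alpha^2)$. □

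In class 3 we apply Theorem 4.2 to a slightly modified model. Let

$$H(X)=X^2-2(1+1/s)X+1+1/s.$$

Then $\mathbf EH=0$, and $\mathbf EH^2=24$ if $s=1/2$. Let $P^*$ be the law of (2.2) with $G^*=X+\alpha H(X)$ in place of $X$. For small $\alpha$ we have $G^*\ge0$, so Lemma 8.1 and Theorem 4.2 apply to $P^*$.

LEMMA 8.5. *In class 3, $P^*$ has a twin $Q$ as in Theorem 4.2 with $\mathcal K(P^*,Q)\le CT\alpha^4$.*

PROOF. Write $\beta+\alpha G^*=\beta^*(1+y)$ with $y=aX+a'X^2$. Then $a\sim\alpha$ and $a'=a^2\{1+O(a)\}$. Take $\nu=s/a$ and put $\Pi=W/(1+y)$. Up to additive constants, $\varepsilon-\vartheta=\log(X\Pi)$ and $\vartheta=-\log\Pi$.

On the logarithmic scale, the true density of this pair is proportional to $X^se^{-sX}W^\nu e^{-\nu W}$, because the change of variables has Jacobian one. Choose the product density $f_0\otimes q_0$ proportional to

$$(X\Pi)^se^{-sX\Pi-sa(X\Pi)^2/2}\cdot\Pi^{\nu-s}e^{-\nu\Pi}.$$

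The ratio of the product density to the true one is proportional to $e^\Theta$, where

$$\begin{aligned}\Theta&=-\nu\log(1+y)+sX+\nu a'X^2\Pi-\tfrac12saX^2\Pi^2\\&=-\tfrac12saX^2(\Pi-1)^2+O\{a^2(1+X)^6(1+\Pi)\}.\end{aligned}$$

The second line uses $|\log(1+y)-y+y^2/2|\le y^3/3$ and $\nu a'=sa+O(a^2)$.

Under both laws, $X=O(1)$ and $\Pi-1=O(\sqrt a)$ in any fixed $L^q$. Hence $\mathbf E\Theta^2$ and $\mathbf E_0\Theta^2$ are $O(a^4)$, where $\mathbf E_0$ refers to the product law. Also $1/\mathbf Ee^\Theta=\mathbf E_0e^{-\Theta}\ge e^{-\mathbf E_0\Theta}\ge1/2$. The divergence in (4.1) is therefore

$$\log\mathbf Ee^\Theta-\mathbf E\Theta\le\mathbf E(e^\Theta-1-\Theta)\le\tfrac12\mathbf E\Theta^2(1+e^\Theta)\le\tfrac12\mathbf E\Theta^2+\mathbf E_0\Theta^2=O(a^4).\qquad\square$$

LEMMA 8.6. *In class 3, $\|P-P^*\|\le C(T\alpha^3)^{1/2}$. Under the conditions of Theorem 5.1, $\log(dP/dP^*)$ converges in law under $P^*$ to $\mathcal N(-3\lambda,6\lambda)$.*

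PROOF. We work under $P^*$. Let $\sigma_t^{*2}$ be the true volatility and $r_t=\omega/\sigma_t^{*2}$. Let $\sigma_t^2$ be the GARCH recursion computed from the same returns, and put $\delta_t=1-\sigma_t^2/\sigma_t^{*2}$. Subtracting the two recursions gives $\delta_1=0$ and

$$\delta_{t+1}=b_t\delta_t+c_t,\qquad b_t=\frac\beta{r_t+\beta+\alpha G^*(X_t)},\qquad c_t=\frac{\alpha^2H(X_t)}{r_t+\beta+\alpha G^*(X_t)}.$$

For fixed $j$ we have $\mathbf E_tb_t^j=1-j(\alpha+r_t)+O(\alpha^2)$ and $\mathbf E_tb_t^jc_t=O(\alpha^3)$. Also $\mathbf E_tc_t^2=\alpha^4\mathbf EH^2+O(\alpha^5)$. Consequently

$$\mathbf E_t\delta_{t+1}^2-\delta_t^2=-2(\alpha+r_t)\delta_t^2+\alpha^4\mathbf EH^2+O(\alpha^2\delta_t^2+\alpha^3|\delta_t|+\alpha^5). \tag{8.5}$$

In the same way, using Young's inequality in the last step,

$$\mathbf E_t\delta_{t+1}^4\le(1-3\alpha)\delta_t^4+C(\alpha^3|\delta_t|^3+\alpha^4\delta_t^2+\alpha^6|\delta_t|+\alpha^8)\le(1-\alpha)\delta_t^4+C\alpha^7.$$

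Thus $\mathbf E\delta_t^4\le C\alpha^6$, and $\max_t|\delta_t|\le1/2$ outside an event of probability $O(T\alpha^6)$. When this bound holds,

$$\begin{aligned}\log\frac{dP}{dP^*}&=-s\sum_t\Big\{\log(1-\delta_t)+\frac{X_t\delta_t}{1-\delta_t}\Big\}\\&=-s\sum_t\delta_t(X_t-1)-s\sum_t\delta_t^2(X_t-\tfrac12)+O\Big(\sum_t|\delta_t|^3(1+X_t)\Big).\end{aligned}\tag{8.6}$$

The first sum is a martingale with variance $O(T\alpha^3)$, and the other terms are $O(T\alpha^3)$ in $L^1$. Since $\|P-P^*\|\le\mathbf E\min(1,|\log dP/dP^*|)$, the first claim follows.

Now assume the conditions of Theorem 5.1 and sum (8.5) over $t$. The error terms total $O_P(\alpha^{3/2})$. The martingale differences $\delta_{t+1}^2-\mathbf E_t\delta_{t+1}^2$ are $O(\alpha^{7/2})$ in $L^2$, so they total $O_P(\alpha^2)$. By (8.1) and the Cauchy–Schwarz inequality,

$$\sum r_t\delta_t^2=\kappa\sum\delta_t^2+\sum\mu_t\delta_t^2=o_P(\alpha).$$

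Hence $2\alpha\sum\delta_t^2=24T\alpha^4+o_P(\alpha)$, that is, $\sum\delta_t^2\to12\lambda$ in probability.

With $s=1/2$, the first term of (8.6) has predictable variation $\frac12\sum\delta_t^2\to6\lambda$. It satisfies Lyapunov's condition because $\sum\mathbf E\delta_t^4\to0$. The second term tends to $-3\lambda$ and the third to zero. The martingale central limit theorem [Hall and Heyde (1980), Corollary 3.1] completes the proof. □

PROOF OF THEOREM 4.1(i). Suppose that $Q$ is the law of $(\theta_t+\eta_t)$, where $\theta$ is independent of the i.i.d. noise and $\mathbf E(\theta_{t+1}-\theta_t)^2\le C\alpha^2$. By Markov's inequality, every test satisfies

$$\mathbf E_Q\chi\le\sup_{Q'\in\mathcal H(\rho)}\mathbf E_{Q'}\chi+C\alpha^2/\rho^2. \tag{8.7}$$

So $\mathcal R\ge1-\|P-Q\|-C\alpha^2/\rho^2$. It suffices to find such a $Q$ with $\|P-Q\|\le C(T\alpha^k)^{1/2}$ for $T\le\alpha^{-k}$.

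*Class 1.* Take $\theta_t\equiv h_1$ and innovation density $f$. For $T\le1/\alpha$, Lemma 8.1 gives $\sum_t\mathbf E(h_t-h_1)^2\le C\alpha^2T^2$. Let $P'$ follow (2.2) until $|h_t-h_1|$ first exceeds one, and use $h_1$ from then on. Chebyshev's inequality gives $\|P-P'\|\le C\alpha^2T^2$. By (F), $\mathcal K(f(\cdot-x),f)\le Cx^2$ for $|x|\le1$, so $\mathcal K(P',Q)\le C\alpha^2T^2$. Pinsker's inequality yields the claim.

*Class 2.* Use Theorem 4.2 with $x=c\alpha$ and $\nu=1/x$. Put $\Delta=\log\Lambda-\mathbf E\log\Lambda$ and $U_0=U-\mathbf EU$. The $j$th cumulant of $U$ is $O(\nu^{1-j})$ for $j\ge2$, and $\operatorname{Var}U=x+O(x^2)$. So Lemma 8.4 applies.

The density of $U$ is $q(u)\propto\exp(-\nu u-\nu e^{-u})$. Take $f_0=f(\cdot+\mathbf E\vartheta)$ and $q_0=q(\cdot-\mathbf E\log\Lambda)$. The divergence in (4.1) equals

$$\{\mathbf E\varphi(\varepsilon-\Delta-U_0)-\mathbf E\varphi(\varepsilon)\}+\nu(\mathbf Ee^{-\Delta}-1).$$

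The first term is $-Ix/2+O(x^2)$. The second is $\nu\operatorname{Var}\Delta/2+O(x^2)=Ix/2+O(x^2)$. Hence $\mathcal K(P,Q)\le CT\alpha^2$.

*Class 3.* Combine Lemmas 8.5 and 8.6 with Pinsker's inequality and the triangle inequality. □

PROOF OF THEOREM 4.1(ii). Use (3.2) at level $p/2$, with $A$ chosen so that $\gamma_k>0$. For a constant $u\in(0,1]$, take $v(x)=\sin ux$ and $\iota=1$ if $k\in\{1,3\}$. Take $v(x)=-\cos ux$ and $\iota=2$ if $k=2$. By Theorem 3.1, only the power remains to be bounded.

Let $\mathcal F_b$ be generated by the innovations before block $b$. For a middle cell, (8.3) and $r_t=O(\alpha)$ give $J\asymp\alpha^{-1/2}$. Therefore

$$v^{(\iota)}(D_b)J^\iota\ge u^\iota\alpha^{-\iota/2}(c-Cu^2D_b^2).$$

Put $\tilde N_b=N_b-\sqrt m\,a_\alpha$. Lemma 8.3 gives $\mathbf E(\tilde N_b\mid\mathcal F_b)=O(\alpha^{3/2})$, $\mathbf E\tilde N_b^2=O(1)$ and

$$\mathbf E(\tilde N_bV_b\mid\mathcal F_b)\ge\alpha^{(k-1)/2}\big[u^\iota\{c-Cu^2\mathbf E(D_b^2\mid\mathcal F_b)\}-C\sqrt\alpha\big]. \tag{8.8}$$

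Let $h_{(j)}$ be the value of $h$ at the first date of cell $j$, and let $\zeta_j$ be the logarithm of the average of $\xi_t^2$ over that cell. Then

$$Z_j=h_{(j)}+\zeta_j+O(\alpha)\quad\text{in }L^2. \tag{8.9}$$

The $\zeta_j$ are i.i.d. with finite variance. So (8.2) gives $\mathbf ED_b^2\le C(1+m^2\sum_{t\in\text{block }b}\mathbf E\mu_t^2)$, and then (8.1) gives $B^{-1}\sum_b\mathbf ED_b^2\le C$.

Write $S=\sum\tilde N_bV_b-\bar V\sum\tilde N_b$. Each of these two sums differs from the sum of its conditional means by a martingale with variance $O(B)$. By (8.8) and the inequalities of Markov and Chebyshev, with probability at least $1-p/2$,

$$S\ge B\alpha^{(k-1)/2}\{u^\iota(c-Cu^2/p)-C\sqrt\alpha\}-C\sqrt{B/p}.$$

Choose $u$ and then $\alpha_0$ so that the expression in braces exceeds a constant $c'>0$. Since $B\asymp T\alpha$, the threshold in (3.2) is at most $C\sqrt{B\log(2/p)}+Cc_1^2B\alpha^{(k-1)/2}$. Also $B\alpha^{k-1}\ge cC_1$. Hence $S$ exceeds the threshold if $c_1$ is small and $C_1$ is large. □

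PROOF OF THEOREM 5.1. *The upper bound on the power.* By Lemma 8.5 and (8.7), a test of level $p$ on $\mathcal H(\rho)$ satisfies $\mathbf E_{P^*}\chi\le p+o(1)$. By Lemma 8.6 and the Neyman–Pearson lemma, its power is at most $\Phi(\sqrt{6\lambda}-z_p)+o(1)$.

*The level of (5.1).* Fix $n,M,L$ and let $N$ be the number of interior cells. Then $N\sim(1-2/M)T/n$ and $B\asymp\alpha^{-2}$. Take any sequence of laws in $\mathcal H(\rho)$, and define $S_b^\circ$ like $S_b$ with $a$ in place of $\bar A$.

The $S_b^\circ$ are independent and bounded by $C\alpha^{-1/2}=o(\sqrt B)$. Since $V_i$ is independent of cell $i$, (3.1) gives

$$\sum_b|\mathbf ES_b^\circ|\le C\sqrt\alpha\,T\rho^2=o(\sqrt B).$$

Also $\bar A-a=O_P(N^{-1/2}+\rho^2)=O_P(\alpha^{3/2})$. Hence $\max_b|S_b-S_b^\circ|=O_P(\alpha)$. On the event $|\bar V|\le\epsilon_\alpha$ we further have $\sum(S_b-S_b^\circ)=o_P(\sqrt B)$.

Pass to a subsequence along which $B^{-1}\sum\mathbf E(S_b^\circ)^2$ has a limit in $[0,\infty]$. Because the terms are $o(\sqrt B)$, the average $B^{-1}\sum S_b^2$ has the same limit in probability. If this limit exceeds $\varsigma^2$, the second condition in (5.1) fails with probability tending to one. Otherwise, by Lindeberg's theorem, every limit law of $B^{-1/2}\sum S_b^\circ$ is centered normal with variance at most $\varsigma^2$. Since $z_p>0$, the level is at most $p+o(1)$, uniformly on $\mathcal H(\rho)$.

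*The law of $D_i$ under $P$.* Write $D_i=\sum_jc_jZ_j$ and $\bar c_j=\sum_{l>j}c_l$, and note that $\sum c_j=0$. Let $\Gamma_j$ be the sum of $X_t-1$ over cell $j$, and put

$$D_i^*=\sum_j(c_j\zeta_j+\alpha\bar c_j\Gamma_j).$$

By (8.4), (8.9) and summation by parts, $\mathbf E(D_i-D_i^*)^2\le C\alpha+C\alpha^{-2}\sum\mathbf E\mu_t^2$, where the sum runs over the block of $i$. By (8.1) and $\kappa=o(\alpha)$, the average of this bound over $i$ tends to zero.

The variable $D_i^*$ is independent of the earlier blocks, and its law does not depend on $i$. It is a sum of independent terms with coefficients $O(\sqrt\alpha)$. The cross term in its variance is $O(\alpha)$, because $2\sum c_j\bar c_j=-\sum c_j^2=O(1)$. So $D_i^*$ converges in law to a centered normal variable $\mathcal Z$ with

$$\operatorname{Var}\mathcal Z=2n\operatorname{Var}\zeta_1\int_0^Me^{-2x}dx+4\int_0^M(e^{-x}-e^{-M})^2dx.$$

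The time average of $\mathbf Er_t$ is $o(\alpha)$. Thus (8.3) gives $\sqrt\alpha J\to1-e^{-M}$ in $L^1$, on average over $i$. With $\operatorname{Var}A$ computed for i.i.d. Gaussian returns, define

$$\varsigma^2=\frac{M^2-2M}n\operatorname{Var}A\cdot\mathbf E\{L^2\sin^2(\mathcal Z/L)\}. \tag{8.10}$$

*Conditional moments under $P$.* Now define $S_b^\circ$ with $a_\alpha$ in place of $\bar A$. Lemma 8.3 and the preceding step give

$$\sum_b\mathbf E(S_b^\circ\mid\mathcal F_b)=N\alpha^2\gamma_3(1-e^{-M})\,\mathbf E\cos(\mathcal Z/L)\,\{1+o_P(1)\}, \tag{8.11}$$

and each term on the left is $O(\alpha)$.

For the variance, condition on $\mathcal F_b$ and on the totals of the $X_t$ in all cells of block $b$. Let $V_i^0$ be the corresponding conditional mean of $V_i$. The share vectors of the $X_t$ in different cells remain independent, with unchanged laws.

Resample the shares in one cell $j$. By (8.4) and (8.9), this changes $Z_j$ by $O(\alpha)$ and every later $Z_l$ by $O(\alpha^2)$ in $L^2$. So it changes $D_i$ by $O(\alpha^{3/2})$. The block has $O(1/\alpha)$ cells, and the Efron–Stein inequality gives $V_i-V_i^0=O(\alpha)$ in $L^2$.

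Let $\tilde A_i$ be the centered value of $A$ at the innovations of cell $i$. Then $A_i-a_\alpha=\tilde A_i+O(\alpha)$, and therefore

$$S_b^\circ=\sqrt\alpha\sum_i\tilde A_iV_i^0+O(\sqrt\alpha)\quad\text{in }L^2\text{ given }\mathcal F_b.$$

The $\tilde A_i$ are functions of the shares alone. It follows that

$$\mathbf E\{(S_b^\circ)^2\mid\mathcal F_b\}=\alpha\operatorname{Var}A\sum_i\mathbf E(V_i^2\mid\mathcal F_b)+O(\sqrt\alpha).$$

The average of this over $b$ tends to $\varsigma^2$ in probability.

*The power of (5.1).* We have $\bar A-a_\alpha=O_P(\alpha^{3/2})$ by Lemma 8.3. Also $\bar V\to\mathbf E\{L\sin(\mathcal Z/L)\}=0$ in probability, by the law of large numbers for martingale differences over blocks. So $S_b$ may be replaced by $S_b^\circ$ as before. Since $|S_b^\circ|=o(\sqrt B)$, we get $B^{-1}\sum S_b^2\to\varsigma^2$ in probability. The last two conditions in (5.1) therefore hold with probability tending to one if $\epsilon_\alpha\to0$ slowly enough.

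By (8.11) and the martingale central limit theorem, $\sum S_b/(\varsigma\sqrt B)$ converges in law to $\mathcal N(\upsilon,1)$, where $\upsilon>0$ and

$$\upsilon^2=\lambda\Big(1-\frac2M\Big)\frac{\gamma_3^2}{n\operatorname{Var}A}\cdot\frac{(1-e^{-M})^2\{\mathbf E\cos(\mathcal Z/L)\}^2}{\mathbf E\{L^2\sin^2(\mathcal Z/L)\}}.$$

Chi-squared moments and the independence of shares and totals give

$$\operatorname{Var}A=\frac{24(n-1)}{(n+2)^2(n+4)(n+6)},\qquad\gamma_3=n(n+2)\operatorname{Var}A.$$

Let $L\to\infty$, then $M\to\infty$, and then $n\to\infty$. Then $\gamma_3^2/(n\operatorname{Var}A)\to24$. Since $n\operatorname{Var}\zeta_1\to2$, also $\operatorname{Var}\mathcal Z\to4$. Hence $\upsilon^2\to6\lambda$.

Finally, use (5.1) with any $p'<p$. For small $\alpha$ it has level at most $p$, and its power tends to $\Phi(\upsilon-z_{p'})$. This can be made arbitrarily close to $\Phi(\sqrt{6\lambda}-z_p)$. □

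PROOF OF THEOREM 6.1. Put $a_0=2a_1-a_2$ and $q=1-Ia_0$. Let $\mathsf M$ be the lower triangular $T\times T$ Toeplitz matrix with first column $(1,Ia_1,Ia_2,\dots)$. The sequence $(a_j)_{j\ge0}$ is positive, convex and nonincreasing, so the matrix $(a_{|i-j|})$ is nonnegative definite by Pólya's criterion. Hence $x^\top\mathsf Mx\ge(1-Ia_0/2)|x|^2$, and all eigenvalues of $\mathsf M\mathsf M^\top$ exceed $q$.

Let $u_t=\psi(\varepsilon_t)/I$, so that $h=(\mathsf M-\mathrm{Id})u$. Let $\mathcal W$ be a centered Gaussian vector, independent of $\varepsilon$, with covariance $I^{-1}q\{\mathrm{Id}-q(\mathsf M\mathsf M^\top)^{-1}\}$. Define

$$\theta=(\mathsf M-q\mathsf M^{-\top})u+\mathcal W.$$

Then $\operatorname{Cov}\theta=I^{-1}(\mathsf M\mathsf M^\top-q\,\mathrm{Id})$. In particular, $\det\operatorname{Cov}\theta/\det\operatorname{Cov}\mathcal W=q^{-T}$, and

$$\mathbf E(\theta_{t+1}-\theta_t)^2\le2(a_1-a_2)+Ia_1^2+I\sum_{j\ge1}(a_j-a_{j+1})^2=O(\alpha^2).$$

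Let $Q$ use the marginal law of $\theta$ and fresh innovations with density $f$. The map $(\varepsilon,\mathcal W)\mapsto(Y,\theta)$ is a bijection with Jacobian one. As in the proof of Theorem 4.2, we compare joint laws and replace the density of $\theta$ by a reference density, here the Gaussian one with the same covariance. This gives

$$\mathcal K(P,Q)\le\sum_t\{\mathbf E\varphi(Y_t-\theta_t)-\mathbf E\varphi(\varepsilon_t)\}-\frac T2\log q. \tag{8.12}$$

Let $(1,b_1,b_2,\dots)$ be the first column of $\mathsf M^{-1}$. Then

$$Y_t-\theta_t=\varepsilon_t-a_0\psi(\varepsilon_t)-U_t,\qquad U_t=\mathcal W_t-q\sum_{j=1}^{T-t}b_ju_{t+j}.$$

The variable $U_t$ is centered and independent of $\varepsilon_t$. Its variance is $I^{-1}q(1-q)=qa_0$, which also shows that $\sum b_j^2=O(\alpha)$.

For small $\alpha$ the first column of $\mathsf M$ is log-convex. The theorem of Kaluza (1928) states that the reciprocal of a power series with positive log-convex coefficients has nonpositive coefficients after the constant term. Thus $b_j\le0$, and the recursion $-b_j=Ia_j+\sum_{0<l<j}b_lIa_{j-l}$ gives $|b_j|\le I\alpha$.

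Since $\psi(\varepsilon)$ has an exponential moment, $U_t$ satisfies the conditions of Lemma 8.4 with $x=a_0$, uniformly in $t$. Each summand in (8.12) is therefore $-Ia_0/2+O(\alpha^2)$, while $-\frac12\log q=Ia_0/2+O(\alpha^2)$. This proves the divergence bound. The last assertion follows from (8.7). □

## REFERENCES

BOLLERSLEV, T. (1986). Generalized autoregressive conditional heteroskedasticity. *J. Econometrics* **31** 307–327.

BROWN, L. D., WANG, Y. and ZHAO, L. H. (2003). On the statistical equivalence at suitable frequencies of GARCH and stochastic volatility models with the corresponding diffusion model. *Statist. Sinica* **13** 993–1013.

CHRONOPOULOS, I., GIRAITIS, L. and KAPETANIOS, G. (2022). Choosing between persistent and stationary volatility. *Ann. Statist.* **50** 3466–3483.

CREAL, D., KOOPMAN, S. J. and LUCAS, A. (2013). Generalized autoregressive score models with applications. *J. Appl. Econometrics* **28** 777–795.

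HALL, P. and HEYDE, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

HARVEY, A. C. (2013). *Dynamic Models for Volatility and Heavy Tails.* Cambridge Univ. Press.

KAGAN, A. M., LINNIK, YU. V. and RAO, C. R. (1965). On a characterization of the normal law based on a property of the sample average. *Sankhyā Ser. A* **27** 405–406.

KALUZA, T. (1928). Über die Koeffizienten reziproker Potenzreihen. *Math. Z.* **28** 161–170.

LAMOUREUX, C. G. and LASTRAPES, W. D. (1990). Persistence in variance, structural change, and the GARCH model. *J. Bus. Econom. Statist.* **8** 225–234.

LUKACS, E. (1955). A characterization of the gamma distribution. *Ann. Math. Statist.* **26** 319–324.

MERCURIO, D. and SPOKOINY, V. (2004). Statistical inference for time-inhomogeneous volatility models. *Ann. Statist.* **32** 577–602.

MIKOSCH, T. and STĂRICĂ, C. (2004). Nonstationarities in financial time series, the long-range dependence, and the IGARCH effects. *Rev. Econom. Statist.* **86** 378–390.

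MUTH, J. F. (1960). Optimal properties of exponentially weighted forecasts. *J. Amer. Statist. Assoc.* **55** 299–306.

NELSON, D. B. (1990). ARCH models as diffusion approximations. *J. Econometrics* **45** 7–38.

NELSON, D. B. and FOSTER, D. P. (1994). Asymptotic filtering theory for univariate ARCH models. *Econometrica* **62** 1–41.

PATILEA, V. and RAÏSSI, H. (2014). Testing second-order dynamics for autoregressive processes in presence of time-varying variance. *J. Amer. Statist. Assoc.* **109** 1099–1111.

SHEPHARD, N. (1994). Local scale models: State space alternative to integrated GARCH processes. *J. Econometrics* **60** 181–202.

SMITH, R. L. and MILLER, J. E. (1986). A non-Gaussian state space model and application to prediction of records. *J. Roy. Statist. Soc. Ser. B* **48** 79–88.

STĂRICĂ, C. and GRANGER, C. (2005). Nonstationarities in stock returns. *Rev. Econom. Statist.* **87** 503–522.

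WANG, Y. (2002). Asymptotic nonequivalence of GARCH models and diffusions. *Ann. Statist.* **30** 754–783.

*When is a Hawkes process a Cox process?* (2026). Preprint, arXiv:2612.26908.
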